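# Minimax Estimation of Large Sparse Covariance Matrices under Any β-Mixing Rate: Thresholding below the Entrywise Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song (2011) obtained convergence rates for the thresholded sample covariance matrix of a time series with $J$ variables and $T$ observations, assuming bounded data and either generalized $m$-dependence or a $\beta$-mixing coefficient smaller than $J^{-2}$. We determine the high dimensional minimax rates, in the operator and Frobenius norms, for every decay of the $\beta$-mixing coefficients and every number $2p>2$ of bounded moments of linear forms. With $s$ significant entries per row, only the dependence within a window of $T/(s\log J)$ observations matters. For example, let $\beta(h)\le h^{-b}$ and $\gamma=\frac{b}{b+1}(1-\frac1p)<\frac12$. For $s$-sparse rows the operator norm rate is then $s^{1/2+\gamma}(\log J/T)^\gamma$, while every thresholding of the sample covariance matrix has worst-case error of order at least $sT^{-\gamma}$. For such rows the optimal estimator needs no knowledge of the dependence or the moments. For sub-Gaussian data, a procedure as cheap as the sample covariance matrix is optimal up to logarithmic factors.

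*Keywords*: Time Series, Covariance Estimation, Absolute Regularity, Sparsity, Minimax Rate, Median of Means

*JEL classification*: C13, C14, C32

## 1 Introduction

### 1.1 Large Covariance Matrices under Time Dependence

Economic and financial panels are often wide, persistent and heavy tailed. When their variables have no natural order, the standard estimator of the covariance matrix is thresholding, due to Bickel and Levina (2008) and El Karoui (2008). Suppose the rows satisfy $\sum_j|\sigma_{ij}|^q\le c_0$ and the threshold $\lambda$ exceeds the largest entrywise error. Then the operator norm error is of order $c_0\lambda^{1-q}$. For independent sub-Gaussian data $\lambda\asymp\sqrt{\log J/T}$, and Cai and Zhou (2012) proved that the resulting rate is minimax.

Song (2011) asked how time dependence changes this rate. For bounded data, Theorem 3.1 of that paper gives $\lambda\asymp\sqrt{\mathcal X^*\log J/T}$, where $\mathcal X^*$ is the fractional cover number of the sample. Theorem 3.2 there recovers the independent rate when the mixing coefficient is $O\{(J^{2+\delta'}\sqrt{T\log J})^{-1}\}$.

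Later work treats functional dependence (Chen, Xu and Wu, 2013), stable Gaussian processes (Basu and Michailidis, 2015), linear processes with long memory (Shu and Nan, 2019) and subexponential strong mixing (Zhang and Gao, 2026). For independent heavy-tailed data, Avella-Medina et al. (2018) threshold a robust pilot estimate. The assumptions of these papers are not nested with ours. All of them threshold a matrix that is computed entry by entry, and their minimax statements concern situations in which the independent rate survives.

This leaves two questions. What is the best rate when mixing is too slow, or moments too few, for the independent rate? And does thresholding the sample covariance matrix attain it?

### 1.2 Relation with Robust Estimation

Slow mixing allows rare, long episodes. These can bias any single entry considerably, but they cannot bias many entries of one row by the same amount. An estimator that examines several entries together can therefore use a threshold below the best possible entrywise error.

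Our pilot estimate applies the median of means in many directions, an idea of Lugosi and Mendelson (2019) that Depersin (2020) used for sparse vectors. Lerasle and Oliveira (2011) studied the median of means for mixing data. Our scalar bounds use the coupling of Berbee (1979) and the quantile method of Rio (1993) and Doukhan, Massart and Rio (1995). Related exponents for slowly mixing empirical processes appear in Deb and Mukherjee (2024). The lower bound uses the row-by-row testing scheme of Cai and Zhou (2012).

The article makes three contributions. *First*, it gives an upper bound for an arbitrary mixing rate. *Second*, it proves a matching lower bound and shows that thresholding the sample covariance matrix misses it by a power of the sparsity. The least favorable process splits a sparse expander matrix into a rank-one part, carried by independent noise, and a remainder, carried by rare episodes on many time scales. *Third*, it gives a fast, nearly optimal procedure for sub-Gaussian data.

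Section 2 defines the estimator and Section 3 states its properties. Section 4 presents the fast procedure, and Section 5 discusses the assumptions. The proofs are in the appendix.

## 2 Segmentwise Covariance Matrix Estimation

Let $X_1,\dots,X_T\in\mathbb R^J$ have mean zero and a common covariance matrix $\Sigma$. We assume $J\ge5$ and write $L=\log J$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We also use
$$\|A\|_{[k]}=\max_j\max_{|S|\le k}\Big(\sum_{l\in S}a_{jl}^2\Big)^{1/2},\qquad \|A\|_{\max}=\|A\|_{[1]}.$$
For $0\le q<1$ and $c_0\ge2$, with the convention $0^0=0$, let
$$\mathcal U(q,c_0)=\Big\{\Sigma:\ \max_i\sum_j|\sigma_{ij}|^q\le c_0\Big\}.$$

The coefficient $\beta(h)$ is the supremum over $t$ of the total variation distance between the joint law of $(X_u)_{u\le t}$ and $(X_u)_{u\ge t+h}$ and the product of their laws. We write $\beta_{mix}(h)$ for the largest such coefficient among the scalar series $(X_{ti}X_{tj})_t$.

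The estimator has two integer parameters $1\le k\le s$. Put $N=\lceil32kL\rceil$ and $\ell=\lfloor T/(2N)\rfloor$, and form the matrices
$$V_i=\frac1\ell\sum_{t=(2i-2)\ell+1}^{(2i-1)\ell}X_tX_t^\top,\qquad i=1,\dots,N. \tag{1}$$
Thus the segments have length $\ell$ and are separated by gaps of length $\ell$.

In each coordinate subspace of dimension $\min(k,J)$, take a $1/2$-net of the unit sphere with at most $5^k$ points. Let $\mathcal V$ be the union of these nets. Then
$$|\mathcal V|\le(5J)^k,\qquad \|A\|_{[k]}\le2\max_{j,\,v\in\mathcal V}|e_j^\top Av|. \tag{2}$$
The pilot estimate solves the linear program
$$\tilde\Sigma\in\arg\min_{A=A^\top}\ \max_{j,\,v\in\mathcal V}\Big|e_j^\top Av-\operatorname*{median}_{i\le N}\,e_j^\top V_iv\Big|. \tag{3}$$

For a symmetric matrix $A$, let $\hat\lambda\ge0$ be the smallest number such that every row has at most $2s$ entries exceeding $\hat\lambda$ in absolute value. Put $\mathsf T_s(A)=[a_{ij}\mathbf 1(|a_{ij}|>\hat\lambda)]$. Our estimator is
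$$\hat\Sigma_{k,s}=\mathsf T_s(\tilde\Sigma).$$

## 3 Properties of the Estimates

### 3.1 Consistency Rate and Dependence Level

The first result needs neither stationarity nor higher moments. It involves only the scalar quantity
$$\omega_k=\max_{i,j}\ \sup_v\ \mathsf E|e_j^\top(V_i-\Sigma)v|,$$
where $v$ ranges over unit vectors with at most $k$ nonzero coordinates.

**THEOREM 3.1 (From scalar averages to the whole matrix).** *Let $\Sigma\in\mathcal U(q,c_0)$ and $T\ge2N$. Let $\lambda>0$ satisfy $c_0\lambda^{-q}\le s$, and put $\bar\lambda=\lambda+32\omega_k/\sqrt k$. With probability at least $1-J^{-k}-8\beta(\ell)$,*
$$\|\hat\Sigma_{k,s}-\Sigma\|\le8s\bar\lambda,\qquad J^{-1}\|\hat\Sigma_{k,s}-\Sigma\|_F^2\le17s\bar\lambda^2 .$$
*For $k=1$, one may replace $\beta(\ell)$ by $J^2\beta_{mix}(\ell)$.*

The choice $k=1$ already gives Song's rates. The variance assumption A2 of that paper, read for centered products, gives $\omega_1=O(\ell^{-1/2})$ with $\ell\asymp T/L$. The independent rates then follow without boundedness, as soon as $\beta(\ell)\to0$ or $J^2\beta_{mix}(\ell)\to0$. Likewise, an optimal fractional cover contains an independent set of at least $T/\mathcal X^*$ observations. Applying the theorem to this set gives the rates with $\lambda=\sqrt{\mathcal X^*L/T}$ under bounded fourth moments.

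The faster rates come from $k=s$. Let $\bar\beta:\{1,2,\dots\}\to[0,1]$ be any nonincreasing function. Like $J$ and $c_0$, it may depend on $T$.

**ASSUMPTION 3.1 (The class $\mathcal P_p$, $1<p\le\infty$).**

- A1. The process is strictly stationary, with mean zero and $\Sigma\in\mathcal U(q,c_0)$.
- A2. $\beta(h)\le\bar\beta(h)$ for all $h\ge1$.
- A3. For all unit vectors $u$, $\mathsf E|u^\top X_t|^{2p}\le1$ if $p<\infty$, and $\mathsf E\exp\{(u^\top X_t)^2\}\le2$ if $p=\infty$.

For real $\ell>0$ and $i=0,1,\dots$, with $\min\emptyset=\infty$, put
$$n_i=\min\{h\ge1:\bar\beta(h)\le2^{-i}\},\qquad m_i=\min(n_i,2^{-i}\ell),\qquad g_i=2^{-i(1-2/p)}m_i .$$
The *dependence level of a window of length $\ell$* is the sequence norm
$$\mathcal X(\ell)=\|(g_i)_{i\ge0}\|_r,\qquad 1/r=\max(0,\,1-2/p).$$
We define a threshold $\lambda_T$, an effective sparsity $s_T$ and a window length $\ell_T$ by
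$$\lambda_T^2=\frac{\mathcal X(\ell_T)\log J}{T},\qquad \ell_T=\frac{T}{s_T\log J},\qquad s_T=c_0\lambda_T^{-q}. \tag{4}$$

These equations have a unique solution. Indeed, $\mathcal X(\ell)$ is finite and nondecreasing, and $\mathcal X(\ell)/\ell$ is nonincreasing. Under the first two equations, $s\lambda^q=s^{1-q/2}\{\mathcal X(\ell)/\ell\}^{q/2}$, which increases continuously from $0$ to $\infty$ with $s$.

**THEOREM 3.2 (Only a short window of dependence counts).** *Let $1<p<\infty$, $J\to\infty$ and $c_0\lambda_T^{2-q}\to0$. Take $k=s=\lceil s_T\rceil$. There is an absolute constant $C$ such that, with probability tending to one uniformly on $\mathcal P_p$,*
$$\|\hat\Sigma_{s,s}-\Sigma\|\le Cc_0\Big\{\frac{\mathcal X(\ell_T)\log J}{T}\Big\}^{(1-q)/2},\qquad J^{-1}\|\hat\Sigma_{s,s}-\Sigma\|_F^2\le Cc_0\Big\{\frac{\mathcal X(\ell_T)\log J}{T}\Big\}^{1-q/2}.$$

For $q=0$ we have $s=\lceil c_0\rceil$, so a single estimator serves all $p$ and all $\bar\beta$. The table evaluates the rate for large $\ell$, with $\gamma=\frac b{b+1}(1-\frac1p)$.

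| Dependence | Range | Order of $\mathcal X(\ell)$ | Operator norm rate, $q=0$ |
|---|---|---|---|
| $m$-dependent, $m<\ell$ | $p\ge2$ | $m+1$ | $c_0\sqrt{(m+1)L/T}$ |
| $\bar\beta(h)=h^{-b}$ | $\gamma>1/2$ | $1$ | $c_0\sqrt{L/T}$ |
| $\bar\beta(h)=h^{-b}$ | $\gamma=1/2$ | $(\log\ell)^{1-2/p}$ | $c_0(\log\ell_T)^{1/2-1/p}\sqrt{L/T}$ |
| $\bar\beta(h)=h^{-b}$ | $\gamma<1/2$ | $\ell^{1-2\gamma}$ | $c_0^{1/2+\gamma}(L/T)^\gamma$ |
| $\bar\beta(h)=e^{-h}$ | $p=2$ | $\log\ell$ | $c_0\sqrt{L\log\ell_T/T}$ |
| independent | $p<2$ | $\ell^{2/p-1}$ | $c_0^{3/2-1/p}(L/T)^{1-1/p}$ |

The first row agrees with Song's value $\mathcal X^*=m+1$. In the fourth and sixth rows the power of $c_0$ is smaller than one.

### 3.2 Optimality and the Cost of Entrywise Thresholding

**THEOREM 3.3 (The rates cannot be improved).** *In addition to the conditions of Theorem 3.2, let $J\ge\max(T,s_T^{2+\zeta})$ for some fixed $\zeta>0$. There is $c_*=c_*(p,\zeta)>0$ such that, for large $T$ and every estimator $\check\Sigma$,*
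$$\sup_{\mathcal P_p}\mathrm P\big\{\|\check\Sigma-\Sigma\|\ge c_*\min(1,c_0\lambda_T^{1-q})\big\}\ge\tfrac14,\qquad \sup_{\mathcal P_p}\mathrm P\big\{J^{-1}\|\check\Sigma-\Sigma\|_F^2\ge c_*c_0\lambda_T^{2-q}\big\}\ge\tfrac14 .$$

By A3 the zero matrix has operator norm error at most one. Theorems 3.2 and 3.3 therefore determine both minimax rates up to constants that do not depend on $\bar\beta$.

The case $q=0$, $c_0=2$, combined with Lemma 6.1 below, shows that no pilot has maximal entrywise error of smaller order than $\{\mathcal X(T/L)L/T\}^{1/2}$. An argument based on that error must use the window $T/L$ in place of $T/(s_TL)$. For the sample covariance matrix $[\hat\sigma_{ij}]$, the loss belongs to the estimator itself.

**THEOREM 3.4 (No choice of threshold repairs the sample covariance matrix).** *Let $1<p\le\infty$, $\bar\beta(h)=h^{-b}$ with $b>0$, and $\gamma<1/2$. Suppose $J\ge T$ and $c_0T^{-\gamma(1-q)}\le1$. There is $c_*=c_*(p,b)>0$ such that, for large $T$, some process in $\mathcal P_p$ has the following property. With probability at least $c_*$, every matrix $\check\Sigma$ with $|\check\sigma_{ij}|\le|\hat\sigma_{ij}|$ for all $i\ne j$ satisfies*
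$$\|\check\Sigma-\Sigma\|\ge c_*c_0T^{-\gamma(1-q)},\qquad J^{-1}\|\check\Sigma-\Sigma\|_F^2\ge c_*c_0T^{-\gamma(2-q)} .$$

This covers hard, soft and adaptive thresholding, even with oracle thresholds. The loss is governed by the ratio $T^{-\gamma}/\lambda_T\asymp s_T^{1/2-\gamma}L^{-\gamma}$. For instance, take $q=0$, four moments and $\bar\beta(h)=1/h$. Thresholding the sample covariance matrix is uniformly consistent in operator norm only if $c_0=o(T^{1/4})$. Our estimator is consistent whenever $c_0=o\{(T/\log J)^{1/3}\}$.

## 4 The Segment - Trim - Threshold Procedure

The program (3) has $J^{O(k)}$ constraints. The following alternative takes $O(TJ^2)$ operations.

1. *Segment.* Compute $V_1,\dots,V_N$ as in (1), with $k=s$.
2. *Trim.* Let $\hat r$ be the lower median of $\|V_i-V_1\|_{\max}$, $2\le i\le N$. Let $\bar\Sigma$ be the average of those $V_i$, $i\ge2$, for which $\|V_i-V_1\|_{\max}\le\hat r$.
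3. *Threshold.* Return $\mathsf T_s(\bar\Sigma)$.

Step 2 keeps or discards each segment as a whole. This makes its bias small in the Euclidean norm of each row.

**THEOREM 4.1 (Near optimality at the cost of the sample covariance matrix).** *Let $p=\infty$, $J\ge T$, $c_0\lambda_T^{1-q}\to0$ and $s=\lceil s_T\rceil$. Uniformly on $\mathcal P_\infty$,*
$$\|\mathsf T_s(\bar\Sigma)-\Sigma\|=O_P(L^2c_0\lambda_T^{1-q}),\qquad J^{-1}\|\mathsf T_s(\bar\Sigma)-\Sigma\|_F^2=O_P(L^4c_0\lambda_T^{2-q}).$$
*If also $J\ge s_T^{2+\zeta}$, the two lower bounds of Theorem 3.3 hold on $\mathcal P_\infty$ with $c_*$ replaced by $c_*/\log T$ and $c_*/\log^2T$ respectively.*

## 5 Concluding Remarks and Discussions

We have found the minimax rates for sparse covariance matrices under an arbitrary bound on the $\beta$-mixing coefficients. They have the form obtained by Song (2011), with $\mathcal X^*$ replaced by the dependence level of a window of length $T/(s_T\log J)$.

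*The Moment Condition*

A3 concerns all linear forms, as does the usual definition of a sub-Gaussian vector. Moments of the coordinates alone would not allow the smaller power of $c_0$. To see this, modify the process in the proof of Theorem 3.4. Let $H_t\sim N(0,I)$, and let $G_t$ be a random sign times the indicator vector of $\lfloor c_0\rfloor$ coordinates. With probability bounded away from zero no burst is observed, yet the bursts change $\Sigma$ by order $c_0T^{-\gamma}$ in operator norm.

*Open Questions*

For $q>0$ the optimal $s$ depends on $\bar\beta$ and $p$, and we have not shown how to select it from the data. We also do not know whether the exact rates can be attained in polynomial time when $s_T\to\infty$.

## 6 Appendix

We use Berbee's (1979) coupling in the following form. Suppose $Y_1,Y_2,\dots$ are functions of successive time blocks separated by lags of at least $h$. On an enlarged probability space there are independent $Y_i^*$, distributed as $Y_i$, with $Y_1^*=Y_1$ and $\mathrm P(Y_i\ne Y_i^*)\le\beta(h)$.

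For $\ell\ge1$, let $i_*$ be the largest $i$ with $n_i\le2^{-i}\ell$, and put $\nu=2^{-i_*}$. Since $n_0=1$, we have $0\le i_*\le\log_2\ell$. For $i\le i_*$ we have $m_i=n_i$. For $i>i_*$ we have $g_i=\ell\,2^{-2i(1-1/p)}$. Using $g_{i_*+1}\le\mathcal X(\ell)$, we obtain
$$n_{i_*}\le\nu\ell,\qquad \bar\beta(n_{i_*})\le\nu\le\nu^{1-1/p}\le2\sqrt{\mathcal X(\ell)/\ell}. \tag{5}$$

Note also that
$$c_0\lambda_T^{2-q}=s_T\lambda_T^2=\mathcal X(\ell_T)/\ell_T\ge\min(1,1/\ell_T).$$
When this tends to zero, $\ell_T\to\infty$, and eventually $\lambda_T\le1$ and $s_T\ge2$.

### Upper bounds

**LEMMA 6.1.** *Let $\Sigma\in\mathcal U(q,c_0)$, $k\le s$ and $c_0\lambda^{-q}\le s$. For symmetric $A$, put $\eta=\|A-\Sigma\|_{[k]}/\sqrt k$. Then*
$$\|\mathsf T_s(A)-\Sigma\|\le8s(\lambda+\eta),\qquad J^{-1}\|\mathsf T_s(A)-\Sigma\|_F^2\le17s(\lambda+\eta)^2.$$

**Proof.** Put $E=A-\Sigma$. In each row, at most $s$ entries of $\Sigma$ exceed $\lambda$ in absolute value, and fewer than $k$ entries of $E$ exceed $\eta$. Hence $\hat\lambda\le\lambda+\eta$.

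Fix a row $j$. Let $S$ consist of the indices $l$ that are retained or satisfy $|\sigma_{jl}|>\lambda$. Then $|S|\le3s$. Splitting $S$ into at most $4s/k$ sets of size at most $k$ gives $\sum_{l\in S}E_{jl}^2\le4s\eta^2$.

Every entry of $\mathsf T_s(A)-\Sigma$ is at most $|E_{jl}|+\hat\lambda$ in absolute value. The error on $S$ therefore has Euclidean norm at most $4\sqrt s(\lambda+\eta)$, and $\ell_1$ norm at most $7s(\lambda+\eta)$.

Off $S$ the absolute errors are $|\sigma_{jl}|\le\lambda$. Their sum is at most $c_0\lambda^{1-q}\le s\lambda$, and their sum of squares is at most $s\lambda^2$. Finally, the operator norm of a symmetric matrix is at most its largest absolute row sum. $\square$

**Proof of Theorem 3.1.** Couple the $V_i$ with independent $V_i^*$. By Markov's inequality, fewer than $N/8$ of the pairs differ, except with probability $8\beta(\ell)$.

Fix $j$ and $v\in\mathcal V$. The events $\{|e_j^\top(V_i^*-\Sigma)v|>8\omega_k\}$ are independent, each with probability at most $1/8$. By Hoeffding's inequality, fewer than $3N/8$ of them occur, except with probability $e^{-N/8}$. A union bound over $j$ and $v$ costs $J(5J)^ke^{-N/8}\le J^{-k}$.

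Outside these exceptional events, every median in (3) lies within $8\omega_k$ of $e_j^\top\Sigma v$. Since $\Sigma$ is a candidate in (3), it follows that $|e_j^\top(\tilde\Sigma-\Sigma)v|\le16\omega_k$ for all $j$ and $v\in\mathcal V$. By (2), $\|\tilde\Sigma-\Sigma\|_{[k]}\le32\omega_k$, and Lemma 6.1 applies.

For $k=1$, each median involves one scalar series. Coupling these series separately replaces $8\beta(\ell)$ by $8J^2\beta_{mix}(\ell)$. $\square$

**LEMMA 6.2.** *For an integer $1\le\ell\le T$, let $V=\ell^{-1}\sum_{t\le\ell}X_tX_t^\top$. Let $u,v$ be unit vectors.*

*(a) On $\mathcal P_p$ with $p<\infty$, $\ \mathsf E|u^\top(V-\Sigma)v|\le20\sqrt{\mathcal X(\ell)/\ell}$.*

*(b) On $\mathcal P_\infty$ with $J\ge T$, both $\mathsf E|u^\top(V-\Sigma)v|$ and $\mathsf E\|V-\Sigma\|_{\max}$ are at most $CL^2\sqrt{\mathcal X(\ell)/\ell}$.*

**Proof.** (a) Put $Y_t=(u^\top X_t)(v^\top X_t)$, so that $\mathsf E|Y_t|^p\le1$. Let
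$$Q(x)=\inf\{y\ge0:\mathrm P(|Y_t|>y)\le x\},\qquad \tau=Q(\nu)\le\nu^{-1/p},\qquad Y_t'=Y_t\mathbf 1(|Y_t|\le\tau).$$
By Hölder's inequality, replacing $Y_t$ by $Y_t'$ changes the centered average by at most $2\nu^{1-1/p}$ in $L^1$.

Cut $\{1,\dots,\ell\}$ into blocks of length $n=n_{i_*}$, the last possibly shorter. Couple the odd blocks with independent copies, and do the same for the even blocks. This changes the average of the $Y_t'$ by at most $2\tau\nu\le2\nu^{1-1/p}$ in $L^1$.

Rio's (1993) covariance inequality bounds $|\mathrm{Cov}(Y_0',Y_h')|$ by twice the integral over $(0,\beta(h))$ of the squared tail quantile function of $|Y_0'|$. Here $\beta(0)=1$, and that quantile function is at most $Q(x\vee\nu)$. The sum over a block of length $n'\le n$ thus has variance at most
$$4n'\int_0^1\#\{0\le h<n:\beta(h)>x\}\,Q(x\vee\nu)^2\,dx\ \le\ 8n'\sum_{i\le i_*}2^{-i}m_iQ(2^{-i})^2. \tag{6}$$
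The last step uses that the count is at most $n_i$ for $x>2^{-i}$, and at most $n_{i_*}$ for all $x$.

Put $z_i=2^{-i/p}Q(2^{-i})$. Then $\sum z_i^p\le2\int_0^1Q^p\le2$. The sum in (6) equals $\sum_{i\le i_*}g_iz_i^2$, which is at most $\|z\|_p^2\,\mathcal X(\ell)\le4\mathcal X(\ell)$. This follows from Hölder's inequality if $p>2$, and from $\|z\|_2\le\|z\|_p$ if $p\le2$. Altogether,
$$\mathsf E|u^\top(V-\Sigma)v|\le4\nu^{1-1/p}+2\sqrt{32\,\mathcal X(\ell)/\ell},$$
and (5) gives the claim.

(b) Consider any family of at most $J^2$ products $Y_t$ as above. Each satisfies $\mathsf Ee^{|Y_t|}\le2$. Truncation at $\tau=4L$ changes the expected maximum of the centered averages by at most $4J^2\tau e^{-\tau}\le16L\ell^{-1/2}$. Coupling the blocks of the whole vector process changes it by at most $2\tau\nu$.

The centered block sums are bounded by $2\tau\nu\ell$. As in (6), they have variance at most $8n'\tau^2\mathcal X(\ell)$. Bernstein's inequality and a union bound show that the expected maximum after coupling is at most $C\tau\{\sqrt{L\mathcal X(\ell)/\ell}+\nu L\}$. Now use (5) and $\mathcal X(\ell)\ge1$. $\square$

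**Proof of Theorem 3.2.** For large $T$, the segment length in (1) satisfies $\ell_T/264\le\ell\le\ell_T$. Hence
$$\mathcal X(\ell)/\ell\le264\,s_T\lambda_T^2. \tag{7}$$
Lemma 6.2(a) gives $\omega_s/\sqrt s\le C\lambda_T$. By (5) and (7), $\beta(\ell)\le C(s_T\lambda_T^2)^{1/2}\to0$. Apply Theorem 3.1 with $\lambda=\lambda_T$, noting that $s\le2c_0\lambda_T^{-q}$. $\square$

### Lower bounds

A *burst process* with integer length $m\ge1$ and occupancy $\epsilon\in(0,1/2]$ is defined as follows. Mark each $t\in\mathbb Z$ independently with probability $\pi$, where $1-(1-\pi)^m=\epsilon$. Then $\epsilon/m\le\pi\le2\epsilon/m$. Take i.i.d. centered vectors $G_t$, independent of the marks. Put $B_t=G_u$ if $u$ is the last marked time in $(t-m,t]$, and $B_t=0$ if there is none. Thus $\mathrm{Cov}(B_t)=\epsilon\,\mathrm{Cov}(G_t)$.

Consider a linear combination of an i.i.d. sequence and finitely many burst processes with parameters $(\bar m_i,\epsilon_i)$, all mutually independent. It is strictly stationary, and
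$$\beta(h)\le2\sum_{i:\,\bar m_i>h}\epsilon_i. \tag{8}$$
To prove (8), resample all marks and all $G_t$ at times $t\le0$. The resulting copy of $(X_t)_{t\ge h}$ is independent of $(X_t)_{t\le0}$. It differs from the original only if one of the two versions has a mark in $(h-\bar m_i,0]$ for some $i$.

**LEMMA 6.3.** *Let $\Pi_1,\dots,\Pi_s$ be independent uniform $d\times d$ permutation matrices, where $d\ge\max(s,3)$. Then $\mathsf E\|\sum_l(\Pi_l-d^{-1}\mathbf 1\mathbf 1^\top)\|\le C\sqrt s$.*

**Proof.** Let $P_1,\dots,P_s$ be independent uniform permutation matrices of size $2d$, and put $W=\sum_l(P_l+P_l^\top-d^{-1}\mathbf 1\mathbf 1^\top)$. Theorem 2.6(a) of Cook, Goldstein and Johnson (2018), first proved by Dumitriu et al. (2013), gives an absolute constant $C$ with
$$\mathrm P(\|W\|\ge C\sqrt s)\le(2d)^{-1}+4e^{-2d}.$$
Since $\|W\|\le2s$, it follows that $\mathsf E\|W\|\le C'\sqrt s$.

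Let $P_l^{12}$ and $P_l^{21}$ be the off-diagonal $d\times d$ blocks of $P_l$. They contain equally many ones, $d/2$ on average. Complete $P_l^{12}$ uniformly at random to a permutation matrix $\Pi_l$. By invariance under row and column permutations, $\Pi_l$ is uniform and $\mathsf E(P_l^{12}\mid\Pi_l)=\Pi_l/2$.

Permuting the last $d$ rows or the first $d$ columns of $P_l$ preserves its law and leaves $P_l^{12}$ unchanged. Hence $\mathsf E(P_l^{21}\mid\Pi_l)=\mathbf 1\mathbf 1^\top/(2d)$. The upper right block of $W$ therefore has conditional mean $\frac12\sum_l(\Pi_l-d^{-1}\mathbf 1\mathbf 1^\top)$. Jensen's inequality completes the proof. $\square$

**Proof of Theorem 3.3.** Let $d=\lfloor J/2\rfloor$ and $s=\lfloor s_T/2\rfloor\ge s_T/4$. The quantities $m_i$, $g_i$ and $i_*$ refer to $\ell=\ell_T$. We use two small constants, $c=c(\zeta)\le1/6$ and $\kappa=\kappa(p)\le1$.

For a $d\times d$ matrix $M$, let $\mathcal D(M)$ be the symmetric $J\times J$ matrix with $M$ in rows $1,\dots,d$ and columns $d+1,\dots,2d$, with $M^\top$ in the transposed position, and with zeros elsewhere.

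*Step 1: time scales.* We use the levels $0\le i\le i_*+1$. Let $\mathcal X'$ be the $r$-norm of $(g_i)$ over these levels. The remaining terms decrease geometrically, so $c_p\mathcal X(\ell_T)\le\mathcal X'\le\mathcal X(\ell_T)$ for some $c_p>0$.

Choose $z_i\ge0$ with $\|z\|_p=1$ and $\sum z_i^2g_i=\mathcal X'$. For $p>2$ this is the equality case of Hölder's inequality, and for $p\le2$ a single level suffices. Let $w$ be the Euclidean unit vector proportional to $(z_i\sqrt{g_i})$. Put
$$\bar m_i=\lceil m_i\rceil,\quad\epsilon_i=2^{-i-2},\quad\rho_i=z_i\epsilon_i^{-1/p},\quad\alpha_i=c\,w_i\sqrt{2^im_iL/T},\quad a=\sum_i\epsilon_i\rho_i\alpha_i .$$
The marking probabilities satisfy $\pi_i\le2^{-i}/m_i$. Also $2^im_i\le\ell_T$ and $\bar m_i\le T$. Consequently,
$$s\alpha_i^2\le c^2,\qquad T\sum_i\pi_i\alpha_i^2\le c^2L,\qquad a=c\,4^{1/p-1}\sqrt{\mathcal X'L/T}. \tag{9}$$
In particular $a\le c\lambda_T$ and $a\asymp\lambda_T$.

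*Step 2: the prior.* If $s\le3/\lambda_T$, put $\bar s=s$. Otherwise let $\bar s$ be an integer in $[1/\lambda_T,3/\lambda_T]$ with the parity of $s$. In both cases,
$$\tfrac14\min(1,s_T\lambda_T)\le\bar s\lambda_T\le3. \tag{10}$$
Fix signs $\delta_1,\dots,\delta_s$ with sum $\bar s$. Draw $\Pi_1,\dots,\Pi_s$ as in Lemma 6.3. Independently, draw fair bits $\theta_1,\dots,\theta_d$. Put
$$\Theta=\mathrm{diag}(\theta),\qquad A=\sum_l\delta_l\Pi_l,\qquad\bar A=(\bar s/d)\mathbf 1\mathbf 1^\top .$$
Apply Lemma 6.3 to the terms of each sign. For an absolute constant $C_1$, the event $\Omega=\{\|A-\bar A\|\le C_1\sqrt s\}$ then has probability at least $0.99$. Take $c\le1/C_1$.

On $\Omega$, define
$$X_t=\kappa\Big(H_t+\sum_i\sqrt{\rho_i}\,B_t^{(i)}\Big).$$
Here the $H_t$ are i.i.d., the $B^{(i)}$ are burst processes with parameters $(\bar m_i,\epsilon_i)$, all are independent, and
$$H_t\sim N\big(0,\,2I+\mathcal D(a\Theta\bar A)\big),\qquad G_t^{(i)}\sim N\big(0,\,2I+\mathcal D(\alpha_i\Theta(A-\bar A))\big).$$
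By (9) and (10), each perturbation of $2I$ has norm at most one. By the definition of $a$, the dense parts cancel:
$$\Sigma=\kappa^2\Big\{2\Big(1+\sum_i\epsilon_i\rho_i\Big)I+\mathcal D(a\Theta A)\Big\}.$$

*Step 3: membership in $\mathcal P_p$.* Given the marks, $u^\top X_t$ is centered Gaussian with variance at most $3\kappa^2(1+U)$. Here $U=\sum\rho_i\xi_i$, with independent Bernoulli$(\epsilon_i)$ variables $\xi_i$. Rosenthal's inequality for nonnegative summands gives
$$\mathsf EU^p\le C_p\Big\{\Big(\sum\epsilon_i^{1-1/p}\Big)^p+\sum z_i^p\Big\}\le C_p'.$$
So A3 holds for small $\kappa$.

If $\bar m_i>h$, then $n_i>h$, and hence $2^{-i}<\bar\beta(h)$. Summing the geometric series in (8) gives A2.

The matrix $A$ has integer entries, with absolute row and column sums at most $s$. Therefore $\sum_l|\sigma_{jl}|^q\le1+s\lambda_T^q\le1+c_0/2\le c_0$, which gives A1.

*Step 4: reduction to one row.* Fix $j\le d$. Let $\mathcal I$ record the bits $\theta_{j'}$ for $j'\ne j$, together with row $j'$ of every $\Pi_l$ for each $j'\ne j$ with $\theta_{j'}=1$. Let $K_l$ be the position of the one in row $j$ of $\Pi_l$.

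Given $\mathcal I$, the variables $\theta_j,K_1,\dots,K_s$ are independent. Each $K_l$ is uniform on a set of $f=d-\sum_{j'\ne j}\theta_{j'}$ columns. We have $f\ge d/4$ with probability $1-o(1)$. Since $s^2/d\to0$, the event $\mathcal E_j$ that the $K_l$ are distinct has probability $1-o(1)$.

Write each vector with law $N(0,2I+\mathcal D(M))$ in Step 2 as a sum of two independent vectors with laws
$$N\big(0,I+\mathcal D(M^{(j)})\big)\quad\text{and}\quad N\big(0,I+\mathcal D(M-M^{(j)})\big),$$
where $M^{(j)}$ keeps only row $j$ of $M$. This is possible on $\Omega$, because deleting rows does not increase the norm. The second law is determined by $\mathcal I$.

Define an auxiliary model, for all parameter values, by the same decomposition with two changes:

- A second summand is drawn from $N(0,I)$ if $\|M-M^{(j)}\|>1$.
- The first summands of the $G^{(i)}_t$ are drawn from $N(0,I)$ if $\mathcal E_j$ fails.

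The two models agree on $\Omega\cap\mathcal E_j$.

Let $Z$ consist of the first summands of $H_1,\dots,H_T$, the marks of each level $i$ at times $2-\bar m_i,\dots,T$, and the first summands of $G_t^{(i)}$ at the marked times among these. In the auxiliary model, given $\mathcal I$, the data are obtained from $Z$ by a randomization that does not depend on $(\theta_j,K)$. It therefore suffices to compare the conditional laws of $Z$ under $\theta_j=0$ and $\theta_j=1$.

*Step 5: the chi-square bound.* For $x\in\mathbb R^d$ with $|x|\le1/2$, put $\Delta_x=\mathcal D(e_jx^\top)$, and let $\varphi_x$ be the density of $N(0,I+\Delta_x)$. The matrix $\Delta_x\Delta_{x'}$ has the eigenvalue $x^\top x'$ twice, and its other eigenvalues vanish. Gaussian integration gives
$$\int\frac{\varphi_x\varphi_{x'}}{\varphi_0}=\det(I-\Delta_x\Delta_{x'})^{-1/2}=\frac1{1-x^\top x'}\le1+2(x^\top x')_+ . \tag{11}$$

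If $\theta_j=0$, every first summand has density $\varphi_0$. Suppose $\theta_j=1$. The first summand of $H_t$ then has $x=a\bar s\mathbf 1/d$, so $|x|^2\le9c^2/d$. The first summand of $G_t^{(i)}$ has
$$x_i=\alpha_i\Big(\sum_l\delta_le_{K_l}-\frac{\bar s}d\mathbf 1\Big)\ \text{ on }\mathcal E_j,\qquad x_i=0\ \text{ otherwise},$$
so $|x_i|\le c$.

Let $K'$ be a conditionally independent copy of $K$, with corresponding vectors $x_i'$. Put $R=\#\{l:K_l\in\{K_1',\dots,K_s'\}\}$. Then $x_i^\top x_i'\le\alpha_i^2R$, since the centering contributes $-\alpha_i^2\bar s^2/d$. Each level involves at most $2T$ times. By (9), (11) and $T\le J\le3d$, the conditional chi-square divergence satisfies
$$1+\chi^2\le e^{18c^2T/d}\ \mathsf E\prod_i(1+2\pi_i\alpha_i^2R)^{2T}\le e^{54c^2}\,\mathsf EJ^{4c^2R}.$$

Suppose $f\ge d/4$. Given $K'$, the variable $R$ is a sum of $s$ independent indicators, each with mean at most $12s/J$. Hence
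$$1+\chi^2\le\exp\big(54c^2+12s^2J^{4c^2-1}\big).$$
Since $s^2\le J^{2/(2+\zeta)}$, a small $c$ makes $\chi^2\le1/25$ for large $T$. The total variation distance is then at most $1/10$, so every test of $\theta_j$ errs with conditional probability at least $0.45$.

Returning to the original model, every test $\psi_j$ satisfies, uniformly in $j$,
$$\mathrm P\big(\Omega\cap\mathcal E_j\cap\{\psi_j\ne\theta_j\}\big)\ge0.45-0.01-o(1)\ge0.4. \tag{12}$$

*Step 6: the two losses.* Let $D$ be the number of indices $j$ for which the event in (12) occurs. Since $\mathsf ED\ge0.4d$ and $D\le d$, we have $\mathrm P(D\ge d/5)\ge1/4$. Let $\check M$ be the block of $\check\Sigma$ that estimates $M=\kappa^2a\Theta A$.

For the operator norm, note that $(M\mathbf 1)_j=\kappa^2a\bar s\,\theta_j$. Let $\psi_j=1$ when $(\check M\mathbf 1)_j>\kappa^2a\bar s/2$. Then
$$\|\check\Sigma-\Sigma\|\ge|(\check M-M)\mathbf 1|/\sqrt d\ge\tfrac12\kappa^2a\bar s\sqrt{D/d}.$$

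For the Frobenius norm, row $j$ of $M$ has length $\kappa^2a\sqrt s\,\theta_j$ on $\mathcal E_j$. Let $\psi_j=1$ when row $j$ of $\check M$ is longer than $\kappa^2a\sqrt s/2$. Then
$$\|\check\Sigma-\Sigma\|_F^2\ge\kappa^4a^2sD/4.$$

Both claims follow from $a\asymp\lambda_T$ and (10), because the supremum over $\mathcal P_p$ dominates the average over the prior on $\Omega$. $\square$

**Proof of Theorem 3.4.** Put
$$\mu=T^{-\gamma},\quad m=\lfloor T^{1/(b+1)}\rfloor,\quad\epsilon=\tfrac12T^{-b/(b+1)},\quad a=\frac mT\epsilon^{-1/p},\quad n=1+\lfloor c_0\mu^{-q}/2\rfloor .$$
Then $\mu/2\le a\le2\mu$, $2\le n\le J$ and $a(n-1)\le1$.

Form $K=\lfloor J/n\rfloor$ disjoint groups of $n$ coordinates. Let the $H_t$ be i.i.d. centered Gaussian vectors with unit variances, covariance $a$ within groups, and covariance zero otherwise. Let $B$ be an independent burst process with parameters $(m,\epsilon)$, whose $G_t$ have independent Rademacher coordinates. Set
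$$X_t=\kappa\big(H_t+\epsilon^{-1/(2p)}B_t\big).$$
For small $\kappa$, A3 holds because $\|\mathrm{Cov}(H_t)\|\le2$. A1 holds because $\kappa^2a\le\mu$. A2 follows from (8) and $2\epsilon\le m^{-b}$.

The marking probability lies in $[1/(2T),2/T]$. Hence, with probability bounded away from zero, exactly one of the times $2-m,\dots,T$ is marked, and its burst lies entirely within the sample. Condition on such marks and on the vector $G$ of that burst. For $i\ne j$ in one group,
$$\mathsf E\big|\kappa^{-2}\hat\sigma_{ij}-a(1+G_iG_j)\big|\le\sqrt{2/T}+2\sqrt{a/T}+(1+am)/T=o(a). \tag{13}$$
The three terms come from the products $H_{ti}H_{tj}$, the cross products, and centering at the sample mean. The last equality uses $\gamma<1/2$ and $m=o(T)$.

In each group, consider the rectangle $\{i:G_i=1\}\times\{j:G_j=-1\}$. Let $\mathcal R$ be the union of these rectangles. We have $\mathsf E|\mathcal R|\ge Kn^2/8$ and $|\mathcal R|\le Kn^2/4$. So $|\mathcal R|\ge Kn^2/16$ with probability at least $1/3$.

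By (13) and Markov's inequality, $\sum_{\mathcal R}|\hat\sigma_{ij}|\le\kappa^2a|\mathcal R|/2$ with conditional probability $1-o(1)$. On these events, every $\check\Sigma$ in the statement satisfies
$$\sum_{\mathcal R}(\sigma_{ij}-\check\sigma_{ij})\ge\kappa^2a|\mathcal R|/2 .$$
One rectangle contributes at least $\kappa^2an^2/32$. Testing against the indicator vectors of its two sides gives $\|\check\Sigma-\Sigma\|\ge\kappa^2an/16$. The Cauchy–Schwarz inequality gives $\|\check\Sigma-\Sigma\|_F^2\ge\kappa^4a^2|\mathcal R|/4$. Since $Kn\ge J/2$ and $n\ge c_0\mu^{-q}/2$, both claims follow. $\square$

### The fast procedure

**Proof of Theorem 4.1.** Since $c_0\ge2$, the hypothesis gives $\lambda_T\to0$ and $c_0\lambda_T^{2-q}\to0$. Hence (7) holds. By Lemma 6.2(b), both $\omega_s$ and $\mathsf E\|V_1-\Sigma\|_{\max}$ are at most $\varrho=CL^2\sqrt s\,\lambda_T$. By (5), (7) and $s_T\lambda_T\to0$, we also have $\beta(\ell)\le C/\sqrt s$.

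Put $n=N-1$. The median $\hat r$ is at most twice the average of the $n$ distances, so $\mathsf E\hat r\le4\varrho$. Fix $K\ge1$. With probability at least $1-5/K$,
$$\hat r+\|V_1-\Sigma\|_{\max}\le K\varrho. \tag{14}$$
For $x\ge0$, define
$$F_x(V)=(V-\Sigma)\,\mathbf 1\big(\|V-V_1\|_{\max}\le x,\ \|V-\Sigma\|_{\max}\le K\varrho\big).$$
At least $n/2$ segments are kept. On the event (14), $\bar\Sigma-\Sigma$ therefore equals $n^{-1}\sum_{i\ge2}F_{\hat r}(V_i)$ times a factor in $[1,2]$.

Couple the $V_i$ with independent $V_i^*$, where $V_1^*=V_1$. Put $\mu_x=\mathsf E\{F_x(V_2^*)\mid V_1\}$. We bound three terms uniformly in $x$.

*Coupling error.* Since $\|F_x\|_{\max}\le K\varrho$,
$$\mathsf E\sup_x\Big\|\frac1n\sum_{i\ge2}\{F_x(V_i)-F_x(V_i^*)\}\Big\|_{\max}\le2K\varrho\,\beta(\ell)\le CK\varrho/\sqrt s .$$

*Fluctuation.* Given the data, varying $x$ selects at most $N$ different subsets of the segments. Conditionally on $V_1$, symmetrization and the maximal inequality for Rademacher sums give
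$$\mathsf E\sup_x\Big\|\frac1n\sum_{i\ge2}F_x(V_i^*)-\mu_x\Big\|_{\max}\le2K\varrho\sqrt{\frac{2\log(2J^2N)}n}\le CK\varrho/\sqrt s .$$
Here we used $N\le T\le J$ and $n\ge31sL$.

*Bias.* The indicator in $F_x$ is a scalar. Hence $|e_j^\top\mu_xv|\le\mathsf E|e_j^\top(V_2-\Sigma)v|\le\omega_s$ for every $s$-sparse unit vector $v$. Thus $\|\mu_x\|_{[s]}\le\varrho$.

Since $\|\cdot\|_{[s]}\le\sqrt s\,\|\cdot\|_{\max}$, these bounds give $\|\bar\Sigma-\Sigma\|_{[s]}/\sqrt s=O_P(L^2\lambda_T)$. Lemma 6.1 with $k=s$ and $\lambda=\lambda_T$ yields the upper bounds.

For the lower bounds, repeat the proof of Theorem 3.3 with $1/p=0$ and $z_i=1/(i_*+2)$ at every level. Then $U\le1$ in Step 3, so the sub-Gaussian form of A3 holds for small $\kappa$. The only other change is that $a$ is divided by $i_*+2\le C\log T$. $\square$
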